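# A SHORT PROOF OF THE CONSISTENCY OF THE CONSTRAINED MAXIMUM LIKELIHOOD ESTIMATOR IN FINITE NORMAL MIXTURES

Claude

*Autonomous unpublished manuscript*

The likelihood of a univariate normal mixture with $p\ge 2$ components is unbounded. Hathaway's remedy is to keep every ratio of component standard deviations at or above a constant $c$. Tan, Chen and Zhang showed that, for a random sample from the model with $p$ fixed, the constrained maximum likelihood estimator remains strongly consistent when $c$ is replaced by $c_n=\exp(-k\log^2 n)$. This note derives their theorem from one deterministic inequality, obtained by integration by parts and Jensen's inequality. The proof treats all $p$ at once. It does not partition the parameter space, count observations near the component means, or use Wald's covering argument. A short supplement shows that, for $p\ge2$ and $c_n\to0$, the estimator is strongly consistent under every true mixing distribution in the model if and only if $\log c_n=o(n)$.

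*AMS 2000 Subject Classifications.* Primary 62F12; secondary 62F10.

*Keywords and phrases.* Hellinger affinity, normal mixture, strong consistency, variance ratio constraint.

## 1. Introduction

Write $\varphi(x;\theta,\sigma^2)$ for the $N(\theta,\sigma^2)$ density and fix an integer $p\ge1$. We study the mixture densities

$$f(x;G)=\sum_{j=1}^p\pi_j\varphi(x;\theta_j,\sigma_j^2),$$

with parameter space

$$\Gamma=\Big\{G=(\pi_j,\theta_j,\sigma_j)_{j=1}^p:\ \pi_j\ge0,\ \sum_j\pi_j=1,\ \theta_j\in\mathbb R,\ \sigma_j>0\Big\}.$$

The symbol $G$ also denotes the mixing distribution, which has mass $\pi_j$ at $(\theta_j,\sigma_j)$, and $G_n\to G_0$ means weak convergence on $\mathbb R\times(0,\infty)$. When $G_0$ has $p$ distinct atoms of positive mass, this is convergence of all the parameters up to relabelling, because a small neighborhood of each atom must eventually contain exactly one component of $G_n$.

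Throughout, $X_1,X_2,\ldots$ are independent with density $f_0(x)=f(x;G_0)$ for some $G_0\in\Gamma$. The log-likelihood is

$$l_n(G)=\sum_{i=1}^n\log f(X_i;G).$$

For $p\ge2$ it can be made arbitrarily large by centering one component at an observation and shrinking its variance (Kiefer and Wolfowitz, 1956; Day, 1969). Hathaway (1985) therefore restricted $G$ to

$$\Gamma_c=\{G\in\Gamma:\ \min_{i,j}\sigma_i/\sigma_j\ge c\},\qquad 0<c\le1 .$$

He showed that $l_n$ attains its maximum on $\Gamma_c$ if the sample has at least $p+1$ distinct values, and that this constrained maximum likelihood estimator (MLE) is strongly consistent if $G_0\in\Gamma_c$. Since $G_0$ is unknown, he asked whether $c$ may tend to zero with $n$, and how quickly.

Tan, Chen and Zhang (2006, Theorem 2) showed that $c_n=\exp(-k\log^2n)$ is permissible for every $k>0$. They bound the number of observations near a component mean, uniformly over all small scales. They then divide the parameter space into $p+1$ regions, according to how many variances are small, and dispose of the regions in turn, ending with the method of Wald (1949). The same plan is used for the penalized MLE by Chen, Tan and Zhang (2008) and, in streamlined form, by Chen (2017). Tanaka (2006, 2009) reached $c_n=\exp(-n^d)$, $0<d<1$, for a broad class of location-scale mixtures. He reduces the problem to the consistency theorem of Tanaka and Takemura (2006), which itself rests on a partition and a covering of the parameter space.

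Our starting point comes from a different problem. In their work on log-concave density estimation, Pal, Woodroofe and Meyer (2007, Lemmas 1 and 2 and Theorem 3.1) add a constant to the density inside the logarithm, integrate by parts against the empirical distribution function, and compare the result with the Hellinger distance. Their argument requires a unimodal estimator and a prior bound on its height, and the constrained MLE comes with neither. We get around this in two steps. First, the variation of the logarithm is split among the components. Second, the added constant is tied to the Hellinger affinity between the candidate and the true density. With this choice, one inequality covers the whole constrained space, including mixtures whose variances are all tiny.

Section 2 contains two lemmas. In Section 3 we deduce the theorem of Tan, Chen and Zhang, and then determine which sequences $c_n\to0$ give consistency for every $G_0$. Section 4 comments on the method.

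## 2. Notation and Preliminary Results

Let $F$ be the distribution function of $X_1$, $F_n$ the empirical distribution function, and $E_0$ the expectation under $f_0$. Put

$$D_n=\sup_x|F_n(x)-F(x)|,\qquad M=\sup_xf_0(x),\qquad B=\int\sqrt{f_0},\qquad K_0=E_0\log f_0(X_1).$$

The constants $M$, $B$ and $K_0$ are finite because $f_0$ is a finite normal mixture. We measure the closeness of $G$ to $G_0$ by the Hellinger affinity

$$\rho(G)=\int\sqrt{f(x;G)f_0(x)}\,dx\in(0,1].$$

Randomness enters the main proof only through two standard facts: almost surely,

$$n^{-1}l_n(G_0)\to K_0\qquad\text{and}\qquad D_n=O\big(\sqrt{\log n/n}\big).\tag{1}$$

The first is the strong law of large numbers. For the second, monotonicity gives $D_n\le n^{-1}+\max_{1\le i<n}|F_n(F^{-1}(i/n))-i/n|$. By Hoeffding's (1963) binomial tail bound $2e^{-2nt^2}$, the maximum exceeds $t=\sqrt{2\log n/n}$ with probability at most $2n^{-3}$. The Borel–Cantelli lemma now applies.

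The first lemma adapts the argument of Pal, Woodroofe and Meyer to mixtures.

**Lemma 1.** *For every sample, every $G\in\Gamma$ and every $\epsilon>0$,*

$$n^{-1}l_n(G)-K_0\le2\log\{\rho(G)+B\sqrt\epsilon\}+2D_n\sum_{j=1}^p\log\Big(1+\frac1{\epsilon\sigma_j}\Big).$$

**Proof.** Write $f=f(\cdot\,;G)$, $f_j=\pi_j\varphi(\cdot\,;\theta_j,\sigma_j^2)$ and $h=\log(\epsilon+f)$. The function $h$ is smooth and bounded, and

$$|h'|\le\sum_{j=1}^p\frac{|f_j'|}{\epsilon+f_j}=\sum_{j=1}^p\big|\{\log(\epsilon+f_j)\}'\big|.$$

Each $\log(\epsilon+f_j)$ rises from $\log\epsilon$ to at most $\log(\epsilon+1/\sigma_j)$ and then falls back. Integration by parts therefore gives

$$\int h\,d(F_n-F)=-\int(F_n-F)\,h'\,dx\le2D_n\sum_{j=1}^p\log\Big(1+\frac1{\epsilon\sigma_j}\Big).$$

By Jensen's inequality and $\sqrt{\epsilon+f}\le\sqrt f+\sqrt\epsilon$,

$$\int h\,dF-K_0=2E_0\log\sqrt{\frac{\epsilon+f(X_1)}{f_0(X_1)}}\le2\log\int\sqrt{(\epsilon+f)f_0}\le2\log\{\rho(G)+B\sqrt\epsilon\}.$$

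Add the last two displays and use $n^{-1}l_n(G)\le\int h\,dF_n$. □

The second lemma is a sequential form of the identifiability theorem of Teicher (1963).

**Lemma 2.** *If $G_n\in\Gamma$ and $\rho(G_n)\to1$, then $G_n\to G_0$.*

**Proof.** Every subsequence has a further subsequence along which the parameters of $G_n$ have limits $\pi_j\in[0,1]$, $\theta_j\in[-\infty,\infty]$ and $\sigma_j\in[0,\infty]$. It suffices to prove convergence along the latter. Let $J$ be the set of $j$ with $|\theta_j|<\infty$ and $0<\sigma_j<\infty$. Since

$$\varphi(x;\theta,\sigma^2)\le\min\Big\{\frac1\sigma,\ \frac1{|x-\theta|},\ \frac{\sigma}{(x-\theta)^2}\Big\},$$

a component with $j\notin J$ tends to zero at every $x\ne\theta_j$. Hence $f(x;G_n)\to g(x)=\sum_{j\in J}\pi_j\varphi(x;\theta_j,\sigma_j^2)$ for all but finitely many $x$. By Fatou's lemma,

$$\int(\sqrt g-\sqrt{f_0})^2\le\liminf\,2\{1-\rho(G_n)\}=0,$$

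so $g=f_0$ by continuity.

Distinct normal densities are linearly independent: in a nontrivial combination, the term with the largest variance, and among those the largest mean, dominates as $x\to\infty$. Thus the masses $\pi_j$ at $(\theta_j,\sigma_j)$, $j\in J$, make up exactly $G_0$. The remaining weights must then tend to zero, and $G_n\to G_0$. □

## 3. Main results

The following is Theorem 2 of Tan, Chen and Zhang (2006). We do not need their assumption that $G_0$ has exactly $p$ distinct atoms.

**Theorem 1.** *Let $X_1,X_2,\ldots$ be independent with density $f(x;G_0)$, where $G_0\in\Gamma$. Fix $k>0$ and $a>-\infty$, and put $c_n=\exp(-k\log^2n)$. If an estimator $\bar G_n\in\Gamma_{c_n}$ satisfies*

$$l_n(\bar G_n)-l_n(G_0)\ge a\tag{2}$$

*for all large $n$, then $\bar G_n\to G_0$ almost surely.*

**Proof.** Fix a sample path on which (1) holds. Let $G\in\Gamma_{c_n}$, and write $\rho=\rho(G)$ and $\sigma_{\max}=\max_j\sigma_j$. Since $\int\sqrt{\varphi(x;\theta,\sigma^2)}\,dx=(8\pi)^{1/4}\sqrt\sigma\le3\sqrt\sigma$, we have

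$$\rho\le\sqrt M\int\sqrt{f(x;G)}\,dx\le3p\sqrt{M\sigma_{\max}}.$$

With $A=9p^2M$, the constraint then gives $\sigma_j\ge c_n\sigma_{\max}\ge c_n\rho^2/A$ for every $j$.

Apply Lemma 1 with $\epsilon=\rho^2/n$. As $\rho\le1$, we have $1+1/(\epsilon\sigma_j)\le\rho^{-4}(1+An/c_n)$. Therefore

$$n^{-1}l_n(G)-K_0\le(2-8pD_n)\log\rho+2\log\Big(1+\frac B{\sqrt n}\Big)+2pD_n\log\Big(1+\frac{An}{c_n}\Big).\tag{3}$$

The last two terms do not involve $G$, and by (1) they are $O(n^{-1/2}\log^{5/2}n)$. Also $\log\rho\le0$, and $2-8pD_n\ge1$ for large $n$. Together with the first part of (1), this yields

$$n^{-1}\{l_n(G)-l_n(G_0)\}\le\log\rho(G)+o(1)\qquad\text{uniformly on }\Gamma_{c_n}.$$

Taking $G=\bar G_n$ and using (2), we get $\rho(\bar G_n)\to1$. Lemma 2 gives $\bar G_n\to G_0$. □

Whenever $c_n\to0$, the true $G_0$ lies in $\Gamma_{c_n}$ for large $n$. The constrained MLE

$$\hat G_n\in\arg\max_{G\in\Gamma_{c_n}}l_n(G)$$

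then satisfies (2) with $a=0$, so Theorem 1 applies to it.

The same two lemmas also settle how fast $c_n$ may decrease. Tanaka (2006) proved consistency for $c_n=\exp(-n^d)$ with $0<d<1$ and observed that it fails for $d>1$. The next theorem, which is not needed for Theorem 1, closes the gap for normal mixtures. Its proof borrows Hathaway's use of $p+1$ distinct observations, and Tanaka's use of minimal spacings and of a single spike.

**Theorem 2.** *Let $0<c_n\le1$, and let $X_1,X_2,\ldots$ be independent with density $f(x;G_0)$, where $G_0\in\Gamma$.*

1. *Suppose $\log c_n=o(n)$. Then, almost surely, every sequence $\bar G_n\in\Gamma_{c_n}$ with $\liminf n^{-1}\{l_n(\bar G_n)-l_n(G_0)\}\ge0$ converges to $G_0$.*
2. *Suppose $p\ge2$ and $\log c_n$ is not $o(n)$. Then there is a $G_0$ with $p$ distinct atoms under which, almost surely, $\hat G_n$ does not converge to $G_0$.*

*In particular, for $p\ge2$ and $c_n\to0$, the constrained MLE is strongly consistent for every $G_0\in\Gamma$ if and only if $\log c_n=o(n)$.*

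**Proof.** *Part 1.* Put $s_n=n^{-4}$. The probability that two of $X_1,\ldots,X_n$ lie within $2s_n$ of each other is at most $\binom n2 4Ms_n\le2Mn^{-2}$. We may therefore fix a path on which (1) holds and, for large $n$, all gaps between the observations exceed $2s_n$. Below, $\theta_j$ and $\sigma_j$ refer to $\bar G_n$.

We first show that $\sigma_{\max}\ge s_n$ for large $n$. Let $2b>0$ be the smallest gap among $X_1,\ldots,X_{p+1}$. One of these points is at distance at least $b$ from all $p$ means. With $u=1/\sigma_{\max}$, it follows that

$$l_n(\bar G_n)\le n\log(u/c_n)-b^2u^2/2 .$$

If $n$ is large and $u>n^4$, the right side is at most $2nu-b^2u^2/2<-n^4$. This is incompatible with the hypothesis on $\bar G_n$, since $l_n(G_0)=O(n)$.

Now form $G_n'$ from $\bar G_n$ by replacing each $\sigma_j$ with $\sigma_j'=\max(\sigma_j,s_n)$. The density $\varphi(x;\theta,\sigma^2)$ increases with $\sigma$ on $(0,|x-\theta|]$. Hence $f(X_i;\bar G_n)\le f(X_i;G_n')$ unless $X_i$ is within $s_n$ of some mean, which happens for at most $p$ observations. For those observations, $\sigma_j'/\sigma_j\le\sigma_{\max}/\sigma_j\le1/c_n$ gives $f(X_i;\bar G_n)\le f(X_i;G_n')/c_n$. Thus

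$$l_n(\bar G_n)\le l_n(G_n')+p\log(1/c_n)=l_n(G_n')+o(n).$$

Applying Lemma 1 to $G_n'$ with $\epsilon=1/n$, we obtain

$$n^{-1}l_n(\bar G_n)-K_0\le2\log\{\rho(G_n')+B/\sqrt n\}+2pD_n\log(1+n^5)+o(1).$$

Hence $\rho(G_n')\to1$, and $G_n'\to G_0$ by Lemma 2. The altered components have $\sigma_j'=s_n\to0$, so this convergence forces their total weight to zero. Therefore $\bar G_n\to G_0$ as well.

*Part 2.* There is a $\beta>0$ such that $\log(1/c_n)\ge\beta n$ for infinitely many $n$. Let $G_0$ have equal weights, unit variances and $p$ distinct means in $(-\sqrt\beta,\sqrt\beta)$. Convexity of $t\log t$ gives $K_0\le-\frac12\log(2\pi e)$. Since $E_0X_1^2\le1+\beta$,

$$E_0\log\varphi(X_1;0,1)=-\tfrac12\log(2\pi)-\tfrac12E_0X_1^2\ge K_0-\beta/2 .$$

Let $G_n^*\in\Gamma_{c_n}$ give weight $1/n$ to $N(X_1,c_n^2)$ and divide the rest among $p-1$ copies of $N(0,1)$. By the strong law, almost surely,

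$$l_n(G_n^*)\ge\log\frac1{\sqrt{2\pi}\,nc_n}+\sum_{i=2}^n\log\{(1-n^{-1})\varphi(X_i;0,1)\}\ge\log\frac1{c_n}+n\Big(K_0-\frac\beta2\Big)+o(n).$$

Consequently $\limsup n^{-1}l_n(\hat G_n)\ge K_0+\beta/2$.

On a path where (1) holds and $\hat G_n\to G_0$, all $p$ standard deviations of $\hat G_n$ tend to 1. Lemma 1 with $\epsilon=1/n$ then gives $\limsup n^{-1}l_n(\hat G_n)\le K_0$. Such paths therefore have probability zero. □

## 4. Discussion

Two features account for the brevity of the proof of Theorem 1. A component of standard deviation $\sigma$ contributes only $2\log\{1+1/(\epsilon\sigma)\}$ to the variation of $\log(\epsilon+f)$, wherever it is centered. This replaces the counting of clustered observations. In addition, the ratio constraint bounds every $\sigma_j$ below by a multiple of $c_n\rho^2$. The cost of small variances is then absorbed, through the factor $2-8pD_n$ in (3), by the term that already penalizes a poor fit. This replaces the partition of the parameter space. Compactness is used only to extract a subsequence in Lemma 2, where the data play no part.

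The proof of Theorem 1 works unchanged when $\log c_n=o(\sqrt{n/\log n})$, which includes $c_n=\exp(-n^d)$ for $0<d<1/2$. It also applies to any data sequence satisfying (1), whether or not the observations are independent.

The integration by parts is one-dimensional, and we make no claim about multivariate mixtures or about the non-normal families covered by Tanaka. The second part of Theorem 2 concerns consistency under all $G_0$, and does not identify the critical rate for an individual $G_0$.
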